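\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{cite}

\newcommand{\kp}{\kappa}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Do}{\mathcal{D}}
\newcommand{\bfs}{\mathbf{s}}
\newcommand{\bfK}{\mathbf{K}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\vphi}{\varphi}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}

\newtheorem{definition}{Definition}
\newtheorem{propo}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\begin{document}

\title{Rigidity of Warped Gaussian Processes of Locally Infinite Rank and Estimation of the Warp\\ on a Bounded Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
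\maketitle

\begin{abstract}
Skewed spatial data are often modeled as an increasing function, or warp, of a latent Gaussian process. Usually only one realization on a bounded domain is available. We prove that the laws of two such models can overlap only on paths along which the two inverse warps are affinely related. The warps are arbitrary continuous, strictly increasing functions. The latent processes may have different, nonstationary means and kernels. We assume only that they have continuous paths, and that one of them has positive variance and infinite rank on every open set. This covers all continuous stationary processes except random trigonometric polynomials. For vector fields with separable covariance, we obtain the analogous result for analytic warps. We then study joint maximum likelihood estimation of the warp and the kernel. For correctly specified parametric models with a nondegenerate warp family, polynomially conditioned covariance matrices and $n$ points that fill the domain, the error in the warp parameter is almost surely $O(n^{-1/2+\eps})$ for every $\eps>0$. The exponent $1/2$ cannot be improved in general. For stationary kernels on a grid we sharpen the rate and also treat smooth nonparametric warps. The parametric results apply to $\kp^2$ in the $\kp$-lognormal process with a Mat\'ern kernel, for which we show that fitting the marginal distribution is inconsistent.
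\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

\IEEEPARstart{A}{} standard way to model a non-Gaussian field is to write $X(\bfs)=g(Y(\bfs))$, where $Y$ is a Gaussian process and $g$ is increasing. The function $g$ is called the anamorphosis in geostatistics~\cite{Chiles}. The same model is known as a transformed Gaussian field in statistics~\cite{DeOliveira} and as a warped Gaussian process in machine learning~\cite{Snelson}. The warp controls the skewness, the tails and the shape of the prediction intervals.

Hristopulos, Baxevani and Kaniadakis~\cite{HBK} introduced the $\kp$-lognormal process, whose warp is the $\kp$-exponential. They estimate $\kp$ from the marginal distribution of the sample and hold it fixed while fitting the kernel. They also report an experiment in which optimizing all parameters together returned an essentially lognormal model, although the data were generated with $\kp=3$. This raises a basic question: can one realization separate the warp from the kernel?

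On a bounded domain the answer is not evident. As sampling becomes denser, the histogram converges to a random limit, which is not the marginal distribution. Even for a Gaussian Mat\'ern field in dimension $d\le3$, the mean, the variance and the correlation length cannot be estimated consistently~\cite{Stein,Zhang}. A parameter can be estimated consistently only if it is \emph{microergodic}, meaning that different values give mutually singular laws~\cite{Matheron,Stein}.

There is an extensive fixed-domain theory for Gaussian fields; see~\cite{Stein} and the recent work~\cite{Unified}. Less is known about the warp. If $Y$ is a Brownian motion or an Ornstein--Uhlenbeck process and $g$ is smooth, then $X$ is a diffusion, and the problem is that of estimating its diffusion coefficient~\cite{Dohnal,GCJ}. Chan and Wood~\cite{ChanWood} study quadratic variations of transformed fields that have a fractal index. These arguments linearize $g$ at small scales and use the power-law behavior of the kernel at the origin. Bachoc \emph{et al.}~\cite{Bachoc} estimate covariance parameters of transformed processes on increasing domains. Bevilacqua and Araya~\cite{BA} give conditions under which linear kriging of a transformed field is asymptotically optimal in mean square on a fixed domain. Ramer's theorem~\cite{Ramer} gives sufficient conditions for a nonlinear map to preserve a Gaussian measure class, whereas our question calls for necessary ones. We know of no earlier result that identifies the warp for general kernels, or that proves fixed-domain consistency of its joint likelihood estimator for spatial fields.

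We show that no change of the latent mean or kernel can compensate for a non-affine change of the warp over the range of the realization. The main hypothesis is that the latent process has infinite rank on every open set. For correctly specified parametric models satisfying the conditions of Section~\ref{sec:estim}, we also show that the joint likelihood recovers the warp at a nearly optimal rate.

The proofs compare volumes. A Gaussian vector in $\R^n$ concentrates on a set whose logarithmic volume is determined up to $O(\sqrt n)$, whatever its covariance. This is the equipartition property of Cover and Pombra~\cite{CoverPombra}. A warp changes the logarithmic volume by a sum of $n$ logarithmic slopes. If the result is again to look Gaussian, the average logarithmic slope must be deterministic. Applying this to many points near one location shows that the slope there cannot depend on the value of the field.

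Section~\ref{sec:methods} fixes the notation and proves the volume comparison. Section~\ref{sec:rigidity} contains the rigidity theorems, and Section~\ref{sec:estim} treats estimation. Section~\ref{sec:appl} applies the results to $\kp$-lognormal processes. Section~\ref{sec:concl} discusses limitations and open questions. The longer proofs are in the appendices.

\section{Methodological Background}
\label{sec:methods}

\subsection{Notation}
\begin{enumerate}
\item The domain is $\Do=[0,1]^d$; the unit of length is arbitrary. Open subsets of $\Do$ are relatively open and nonempty.
\item All Gaussian processes have continuous paths, and hence continuous means and kernels. Their laws are measures on $C(\Do)$.
\item A \emph{warp} is a continuous, strictly increasing function $g:\R\to\R$. Its inverse, defined on $g(\R)$, is denoted by $f$.
\item A measure $\la$ is \emph{dominated} by $P$ if $\la(A)\le P(A)$ for all $A$. The \emph{overlap} $P_1\wedge P_2$ is the largest measure dominated by both $P_1$ and $P_2$. It vanishes exactly when they are mutually singular.
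\item The symbol $|\cdot|$ denotes the Euclidean norm or the cardinality of a set, and $\|\cdot\|$ denotes the operator norm. The letters $c,C$ denote positive constants that may change between occurrences.
\end{enumerate}

\subsection{Regular Gaussian Processes}

\begin{definition}[Regular process]
A Gaussian process is \emph{regular} if its variance is positive everywhere and it has \emph{locally infinite rank}: for every $n$, each open subset of $\Do$ contains $n$ points whose covariance matrix is nonsingular.
\end{definition}

\begin{prop}
\end{prop}
\begin{propo}[Stationary processes]
\label{propo:stationary}
If the kernel is stationary on $\R^d$ and its spectral measure has infinite support, then the process is regular.
\end{propo}

\begin{IEEEproof}
We may assume that the mean is zero. If the rank on an open set $V$ is finite, then $Y(\bfs)=\sum_{k=1}^r a_k(\bfs)Y(\bfs_k)$ for $\bfs\in V$. By the spectral isometry and continuity in $\omega$, we have $\E^{i\omega\cdot\bfs}=\sum_k a_k(\bfs)\E^{i\omega\cdot\bfs_k}$ for every $\omega$ in the spectral support. Distinct exponentials are linearly independent on $V$, so the support has at most $r$ points.
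\end{IEEEproof}

\subsection{Volume Comparison}

\begin{lemma}[Bound on the Jacobian]
\label{lem:jacobian}
Let $\xi,\zeta$ be nondegenerate Gaussian vectors in $\R^u$, and let $W$ be independent of $\xi$. Put $D=\frac12\ln(\det\mathrm{Cov}\,\zeta/\det\mathrm{Cov}\,\xi)$. Let $T_w:A_w\to\R^u$ and $J_w:A_w\to[0,\infty)$, where $A_w\subset\R^u$, be jointly measurable in $(y,w)$ and satisfy
\beq
\label{eq:change}
\int_{A_w}F(T_wy)J_w(y)\,\dd y\le\int_{\R^u}F(z)\,\dd z\qquad\text{for all }F\ge0.
\eeq
Let $\la$ be a measure on $\{(y,w):y\in A_w\}$ dominated by the law of $(\xi,W)$. Assume that its image under $(y,w)\mapsto T_wy$ is dominated by the law of $\zeta$. Then, for $t>0$,
\[
\la\bigl\{\ln J_w(y)>D+2\sqrt{ut}+2t\bigr\}\le3\E^{-t}.
\]
\end{lemma}

\begin{IEEEproof}
Let $p_\xi,p_\zeta$ be the densities and $\chi_\xi,\chi_\zeta$ the squared Mahalanobis distances from the means. Then
\[
\ln J_w(y)-D=\ln\frac{p_\zeta(T_wy)J_w(y)}{p_\xi(y)}+\frac{\chi_\zeta(T_wy)-u}{2}+\frac{u-\chi_\xi(y)}{2}.
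\]
By~\eqref{eq:change}, the ratio on the right has integral at most one against $\la$. Its logarithm therefore exceeds $t$ on a set of measure at most $\E^{-t}$. For the other two terms, use the domination assumptions and the bounds~\cite{LM}
\[
P(\chi_u^2>u+2\sqrt{ut}+2t)\le\E^{-t},\qquad P(\chi_u^2<u-2\sqrt{ut})\le\E^{-t}.
\]
\end{IEEEproof}

\begin{lemma}[Volume balance]
\label{lem:balance}
Let $P_i$ be the law of a Gaussian vector in $\R^u$ with covariance $\bfK_i$, transformed coordinatewise by a warp $g_i$, for $i=1,2$. Assume that $\bfK_1$ is nonsingular and that $\la\ne0$ is dominated by $P_1$ and $P_2$. Put $\psi=f_2\circ g_1$, on the interval where this is defined, and $y_j=f_1(x_j)$. Then $\bfK_2$ is nonsingular, $0<\psi'(y_j)<\infty$ for $\la$-almost every $x$, and for $t>0$,
\beq
\label{eq:balance}
\la\Biggl\{\Biggl|\sum_{j=1}^u\ln\psi'(y_j)-\frac12\ln\frac{\det\bfK_2}{\det\bfK_1}\Biggr|>2\sqrt{ut}+2t\Biggr\}\le6\E^{-t}.
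\eeq
\end{lemma}

\begin{IEEEproof}
Under $\la$ the vector $y$ has a density. If $\bfK_2$ were singular, then $\sum_j a_j\psi(y_j)=b$ almost everywhere, with some $a_k\neq0$. This set meets each line in direction $k$ at most once, so it is Lebesgue null. This contradicts $\la\ne0$.

Thus $z=(\psi(y_j))_j$ also has a density. Monotone functions have finite derivatives almost everywhere. Hence $\psi'(y_j)$ and $(\psi^{-1})'(z_j)$ are both finite $\la$-almost everywhere, and their product is one. A continuous increasing function satisfies $\int F(\psi)\psi'\le\int F$, so its coordinatewise action satisfies~\eqref{eq:change}. Apply Lemma~\ref{lem:jacobian}, with $W$ constant, first to $\psi$ and then to $\psi^{-1}$.
\end{IEEEproof}

\section{Rigidity of Warped Gaussian Processes}
\label{sec:rigidity}

\subsection{Scalar Processes}

\begin{theorem}[Rigidity of the warp]
\label{thm:main}
Let $Y_1,Y_2$ be Gaussian processes on $\Do$, with $Y_1$ regular. Let $g_1,g_2$ be warps and let $P_i$ be the law of $g_i(Y_i)$. There is a constant $c_*>0$ such that, for $(P_1\wedge P_2)$-almost every path $x$,
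\beq
\label{eq:affine}
f_2-c_*f_1\quad\text{is constant on the range }x(\Do).
\eeq
In particular, $P_1$ and $P_2$ are mutually singular unless $f_2\circ g_1$ is affine on some interval of positive length.
\end{theorem}

Since the warps need not be differentiable or absolutely continuous, we need to pass from values at fixed locations to the whole range of a path. The next lemma does this.

\begin{lemma}[Range of a path]
\label{lem:range}
Let $\la$ be dominated by the law of a Gaussian process with positive variance, and let $F\subset\R$ be a Borel set. If $\la\{y(\bfs)\in F\}=0$ for every $\bfs\in\Do$, then $F\cap y(\Do)$ is Lebesgue null for $\la$-almost every $y$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:range}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Assume that $\la=P_1\wedge P_2\ne0$. Write $\psi=f_2\circ g_1$, $y=f_1\circ x$ and $z=f_2\circ x$. Under $\la$, the laws of $y$ and $z$ are dominated by those of $Y_1$ and $Y_2$. Set $\vphi=\ln\psi'$ where this is defined and finite, and $\vphi=0$ elsewhere.

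\emph{Step 1: Continuity in measure.} The variables $Y_1(\bfs)$ are tight and have uniformly bounded densities. By Lusin's theorem, for each $\eps>0$ there is a continuous function that agrees with $\vphi$ at $Y_1(\bfs)$ with probability at least $1-\eps$, for every $\bfs$. Since the paths are continuous, $\bfs\mapsto\vphi(y(\bfs))$ is continuous in $\la$-measure.

\emph{Step 2: The slope at a location is deterministic.} Fix $\bfs_0$. By regularity and Step 1, there are sets $U_n$ of $n$ points on which $Y_1$ has nonsingular covariance, and such that
\[
\la\bigl\{|\vphi(y(\bfs))-\vphi(y(\bfs_0))|>1/n\bigr\}\le n^{-2},\qquad\bfs\in U_n.
\]
The average of $\vphi(y(\bfs))$ over $U_n$ therefore converges in measure to $\vphi(y(\bfs_0))$. By Lemma~\ref{lem:balance} with $t=\sqrt n$, the difference between this average and a deterministic number tends to zero in measure. A limit in measure of constants is constant. Hence $\psi'(y(\bfs_0))=c(\bfs_0)$ almost everywhere, for a deterministic $c(\bfs_0)>0$.

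\emph{Step 3: The slope does not depend on the location.} The function $c(\cdot)$ is continuous by Step 1. The law of $y(\bfs)$ under $\la$ is nonzero and has a density, so the level set $\{\psi'=c(\bfs)\}$ has positive Lebesgue measure. Only countably many level sets can have positive measure. Since $\Do$ is connected, $c(\cdot)$ equals a constant $c_*$.

\emph{Step 4: Integration along the range.} Lemma~\ref{lem:balance} with $u=1$ shows that $Y_2$ has positive variance. Apply Lemma~\ref{lem:range} to $y$ and the complement of $\{\psi'=c_*\}$, and to $z$ and the complement of $\{(\psi^{-1})'=1/c_*\}$. For almost every path, $\psi'=c_*$ almost everywhere on $y(\Do)$ and $(\psi^{-1})'=1/c_*$ almost everywhere on $z(\Do)$. The increment of an increasing function is at least the integral of its derivative. Thus, for $a<b$ in $y(\Do)$,
\[
\psi(b)-\psi(a)\ge c_*(b-a),\qquad b-a\ge\frac{\psi(b)-\psi(a)}{c_*}.
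\]
Equality follows, which is~\eqref{eq:affine}. The last assertion holds because a regular process is almost surely nonconstant.
\end{IEEEproof}

The Feldman--H\'ajek theorem states that two Gaussian laws are either equivalent or mutually singular~\cite{Bogachev}. Theorem~\ref{thm:main} extends it to warped processes.

\begin{coro}[Dichotomy]
\label{cor:dichotomy}
In Theorem~\ref{thm:main}, let $g_1,g_2$ be real analytic, with positive derivatives and the same range. Then $P_1$ and $P_2$ are equivalent if $f_2=af_1+b$ for constants $a,b$ such that the laws of $aY_1+b$ and $Y_2$ are equivalent. In all other cases they are mutually singular.
\end{coro}

\begin{IEEEproof}
If the analytic function $f_2\circ g_1$ is affine on an interval, it is affine on $\R$. Applying $f_2$ then reduces the question to two Gaussian laws.
\end{IEEEproof}

\begin{rem}[Sharpness]
The conclusion~\eqref{eq:affine} cannot extend beyond $x(\Do)$, because the warp can be changed at values that the path does not visit. The rank hypothesis cannot be omitted. Indeed, let $\xi$ be standard normal and $s\in[0,1]$. The law of the lognormal process $\exp(\xi+s)$ is absolutely continuous with respect to that of the Gaussian process $\xi\E^s$.
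\end{rem}

\subsection{Vector Processes}

A Gaussian process with values in $\R^q$ has \emph{separable covariance} if its kernel is $\boldsymbol\Sigma\,C(\bfs,\bfs')$, where $\boldsymbol\Sigma$ is positive definite and $C$ is a scalar kernel.

\begin{theorem}[Rigidity of multivariate warps]
\label{thm:vector}
Let $Y_1,Y_2$ be $\R^q$-valued Gaussian processes with separable covariances, and let the components of $Y_1$ be regular. Let $G_1,G_2$ be real-analytic diffeomorphisms from $\R^q$ onto the same open set. Then the laws of $G_1(Y_1)$ and $G_2(Y_2)$ are mutually singular unless $G_2^{-1}\circ G_1$ is affine.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:vector}.
\end{IEEEproof}

The proof compares the volumes of the separate components with their joint volume, in the spirit of the entropy arguments of independent component analysis~\cite{Comon}. For It\^o processes, Singer and Coifman~\cite{Singer} obtain related information about an unknown transformation from local covariances.

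\section{Joint Estimation of the Warp and the Kernel}
\label{sec:estim}

\subsection{Model and Assumptions}

We observe $X=g_{\theta_0}(Y)$, with $Y$ regular, on deterministic sets $S_n\subset\Do$ of $n$ points. The model consists of warps $g_\theta$, $\theta\in\Theta$, and latent distributions $\mathcal N(\bfm_\eta,\bfK_\eta)$ on $\R^{S_n}$, $\eta\in E$. The set $\Theta\times E\subset\R^p$ is compact and contains the true value $(\theta_0,\eta_0)$. With $\bfv=(f_\theta(X(\bfs)))_{\bfs\in S_n}-\bfm_\eta$, the log-likelihood is
\beq
\label{eq:lik}
L_n(\theta,\eta)=-\frac12\ln\det(2\pi\bfK_\eta)-\frac12\bfv^\top\bfK_\eta^{-1}\bfv+\sum_{\bfs\in S_n}\ln f_\theta'(X(\bfs)).
\eeq
Let $(\hat\theta_n,\hat\eta_n)$ be a global maximizer, and define
\[
\Lambda_n(\theta,\eta)\triangleq L_n(\theta,\eta)-L_n(\theta_0,\eta_0),\qquad\vphi_\theta\triangleq\ln(f_\theta'/f_{\theta_0}').
\]
We use the following assumptions.
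\begin{enumerate}
\item[(A1)] The functions $f_\theta$ are $C^2$ bijections from a common open interval $I$ onto $\R$, with $f_\theta'>0$. Both $f_\theta$ and $\ln f_\theta'$ are Lipschitz in $\theta$, uniformly on compact subsets of $I$.
\item[(A2)] For each open interval $J\subset I$, there are $c>0$ and open subintervals $J_1,\dots,J_L$ such that every $\theta$ satisfies $|\vphi_\theta'|\ge c|\theta-\theta_0|$ throughout at least one $J_l$.
\item[(A3)] For some $B_n\ge n$, all $\bfK_\eta$ are positive definite, $\|\bfK_\eta^{-1}\|\le B_n$ and $|\bfm_\eta|\le B_n$. The maps $\eta\mapsto\bfm_\eta$ and $\eta\mapsto\bfK_\eta$ have Lipschitz constants at most $B_n$.
\end{enumerate}
Assumption (A2) is a quantitative form of the requirement that different warps are not affinely related. We do not require $\eta$ to be identifiable or consistently estimable.

\subsection{Convergence Rates}

\begin{theorem}[General designs and kernels]
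\label{thm:general}
Assume (A1)--(A3) with $B_n=n^b$ for some $b\ge1$. Assume also that
\beq
\label{eq:fill}
\liminf_{n\to\infty}|S_n\cap V|/n>0\qquad\text{for every open }V\subset\Do.
\eeq
Let $0<\eps<1/2$. Almost surely, for all large $n$ and all $\eta\in E$,
\beq
\label{eq:general}
\Lambda_n(\theta,\eta)\le-n^{1-\eps}|\theta-\theta_0|^2\qquad\text{whenever }|\theta-\theta_0|\ge n^{-1/2+\eps}.
\eeq
In particular, $|\hat\theta_n-\theta_0|<n^{-1/2+\eps}$ for all large $n$.
\end{theorem}

Stationarity gives a sharper bound, and it permits much worse conditioning or a nonparametric warp.

\begin{theorem}[Stationary kernels on a grid]
\label{thm:grid}
Let $S_n=\{1/N,\dots,1\}^d$, with $n=N^d$. Assume (A3), and that the entries of each $\bfK_\eta$ depend only on the lag.
\begin{enumerate}
\item[(i)] Under (A1) and (A2), there are almost surely constants $c,C>0$, depending on the path, such that for all large $n$ and all $\eta\in E$,
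\beq
\label{eq:grid}
\Lambda_n(\theta,\eta)\le-cn|\theta-\theta_0|^2\qquad\text{whenever }n|\theta-\theta_0|^2\ge C\ln B_n.
\eeq
Hence $|\hat\theta_n-\theta_0|=O\bigl(\sqrt{(\ln B_n)/n}\bigr)$ almost surely.
\item[(ii)] Let $B_n=n^b$ and let $k>6b+1$ be an integer. Replace $\{f_\theta\}$ by any class $\mathcal F$ of increasing $C^k$ bijections $I\to\R$ that contains the true inverse warp $f_0$. Assume that $f,f',\dots,f^{(k)}$ and $1/f'$ are bounded on compact subsets of $I$, uniformly over $\mathcal F$. If $(\hat f_n,\hat\eta_n)\in\mathcal F\times E$ has likelihood at least that of the true model, then almost surely
\[
\sup_{x,\tilde x\in X(\Do)}\left|\ln\frac{\hat f_n'(x)}{f_0'(x)}-\ln\frac{\hat f_n'(\tilde x)}{f_0'(\tilde x)}\right|\longrightarrow0.
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Theorems~\ref{thm:general} and~\ref{thm:grid} are proved in Appendix~\ref{app:mle}.
\end{IEEEproof}

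\begin{rem}[Effect on prediction]
The log-likelihood is the sum of the logarithmic scores of the successive predictive densities. When $\ln B_n=o(n)$, inequality~\eqref{eq:grid} shows that a wrong warp loses a positive amount of score per observation, however $\eta$ is tuned. The warp therefore matters for predictive distributions even in settings where linear kriging is asymptotically optimal in mean square~\cite{BA}.
\end{rem}

\section{Applications to $\kp$-Lognormal Processes}
\label{sec:appl}

The $\kp$-lognormal process~\cite{HBK} has inverse warp $\ln_\kp x=\sinh(\kp\ln x)/\kp$ on $I=(0,\infty)$, with $\ln_0=\ln$. Since $\ln_\kp$ is even in $\kp$, we use the parameter $\theta=\kp^2\in[0,\kp_{\max}^2]$. Writing $t=\ln x$, we have
\beq
\label{eq:kappa}
\vphi_\theta(x)=\ln\frac{\cosh\kp t}{\cosh\kp_0t},\qquad
\vphi_\theta'(x)=\frac{\kp\tanh\kp t-\kp_0\tanh\kp_0t}{x}.
\eeq
The derivative $\partial_\theta(\kp\tanh\kp t)$ has the sign of $t$ and modulus at least $|t|/\cosh^2(\kp_{\max}t)$. Thus (A2) holds with any subinterval whose closure is compact in $(0,\infty)\setminus\{1\}$. Assumption (A1) holds because $\ln_\kp x$ is analytic in $(\theta,x)$.

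\subsection{Identifiable Parameters}

\begin{coro}[Microergodicity of $\kp$]
\label{cor:kappa}
Two $\kp$-lognormal processes with different values of $\kp$ have mutually singular laws if at least one latent process is regular. Suppose now that $d\le3$ and that both latent processes have constant means and isotropic Mat\'ern kernels with the same smoothness $\nu$. Denote the variance by $\sigma^2$ and the correlation length by $\varrho$. Then the laws are equivalent if they have the same pair $(\kp,\sigma^2/\varrho^{2\nu})$, and mutually singular otherwise.
\end{coro}

\begin{IEEEproof}
The first assertion follows from Corollary~\ref{cor:dichotomy} and~\eqref{eq:kappa}. For $d\le3$, centered Mat\'ern laws with a common $\nu$ are equivalent exactly when $\sigma^2/\varrho^{2\nu}$ agrees~\cite{Zhang}. Their Cameron--Martin space is the Sobolev space $H^{\nu+d/2}(\Do)$. It contains the constants, so changing the mean preserves the measure class.
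\end{IEEEproof}

The hazard rate of the $\kp$-lognormal is eventually decreasing for $\kp<1/2$ and eventually increasing for $\kp>1/2$~\cite{HBK}. Within this family, and for regular latent processes, the tail regime is thus microergodic on an arbitrarily small patch.

\subsection{Joint Likelihood Estimation}

\begin{coro}[Rates for $\kp$]
\label{cor:rates}
Let the latent mean be constant, and let it be estimated together with $\kp$ and the kernel parameters over a compact box of admissible values containing the truth. The following statements hold almost surely.
\begin{enumerate}
\item[(a)] Consider Mat\'ern kernels, with possibly unknown smoothness and elliptical anisotropy, or the damped harmonic oscillator kernels used in~\cite{HBK}. Suppose that~\eqref{eq:fill} holds and that the points of $S_n$ are at least $n^{-a}$ apart, for some $a>0$. Then $\hat\kp_n^2-\kp_0^2=O(n^{-1/2+\eps})$ for every $\eps>0$. On the grid the error is $O(\sqrt{(\ln n)/n})$.
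\item[(b)] The first bound in (a) remains valid if independent Gaussian white noise is added to the latent values and its variance is one of the parameters.
\item[(c)] Consider stationary kernels that are Lipschitz in their parameters, uniformly in the lag, and whose spectral densities have a common positive lower bound on a fixed open set. On the grid, $\hat\kp_n^2-\kp_0^2=O(\sqrt{n^{1/d-1}\ln n})$. For $d\ge2$ this gives consistency, including for the squared exponential kernel.
\end{enumerate}
\end{coro}

\begin{IEEEproof}
See Appendix~\ref{app:kappa}.
\end{IEEEproof}

\begin{propo}[Optimality of the exponent]
\label{propo:lower}
Let $d=1$ and $S_n=\{1/n,\dots,1\}$, and let $Y$ be known to be centered with kernel $\E^{-|s-s'|}$. There is $c>0$ such that every estimator $\tilde\theta_n$ of $\theta=\kp^2$ satisfies $\sup_\theta P_\theta(|\tilde\theta_n-\theta|\ge c/\sqrt n)\ge1/4$.
\end{propo}

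\begin{IEEEproof}
Put $v=(\partial_\theta f_\theta)\circ g_\theta$. Then $v(0)=0$ and $v'(y)=t\tanh(\kp t)/(2\kp)$, where $t=\ln g_\theta(y)$. Since $|t|\le|y|$, we have $|v'(y)|\le y^2/2$. Let $Y_i=Y(i/n)$, $\bfv=(v(Y_i))_i$ and $r=\E^{-1/n}$. The score is $\sum_i v'(Y_i)-\bfv^\top\bfK^{-1}\mathbf Y$. Gaussian integration by parts gives the Fisher information
\[
\EE\,\bfv^\top\bfK^{-1}\bfv+\sum_i\EE\,v'(Y_i)^2,\qquad\text{where}\quad
\bfv^\top\bfK^{-1}\bfv=v(Y_1)^2+\sum_{i<n}\frac{[v(Y_{i+1})-rv(Y_i)]^2}{1-r^2}.
\]
Each numerator has expectation $O(1/n)$, so the information is at most $Cn$, uniformly in $\theta$. Integrating the derivative of the square root of the density bounds the total variation distance between $P_\theta$ and $P_{\theta'}$ by $C\sqrt n\,|\theta-\theta'|$. Take $|\theta-\theta'|=2c/\sqrt n$, with $c$ so small that this bound is at most $1/2$. The two error probabilities then sum to at least $1/2$.
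\end{IEEEproof}

\subsection{Estimation from the Marginal Distribution}

Fitting $\kp$ to the marginal distribution is natural for records that span many correlation lengths. On a fixed domain, denser sampling does not remove its error.

\begin{propo}[Inconsistency of the marginal fit]
\label{propo:marginal}
Let $Y$ be stationary with a positive spectral density, and let $\kp_0<\kp_{\max}$. On the grid, the estimator of $\kp\in[0,\kp_{\max}]$ that maximizes the product of the marginal densities over $(\mu,\sigma,\kp)$ stays bounded away from $\kp_0$ for all large $n$, with positive probability.
\end{propo}

\begin{IEEEproof}
Profile out $\mu$ and $\sigma$. Up to terms free of $\kp$, the negative log-likelihood per point converges uniformly in $\kp$ to $M(\kp;X)$, where
\[
M(\kp;x)=\frac12\ln\mathrm{Var}_\Do(\ln_\kp x)-\int_\Do\ln\cosh(\kp\ln x(\bfs))\,\dd\bfs
\]
and $\mathrm{Var}_\Do$ is the variance under Lebesgue measure. If $\ln x=\pm1$ on the two halves of $\Do$, then $M(\kp;x)=\ln(\tanh\kp/\kp)$, which is strictly decreasing. By bounded continuous approximation, $M(\kp_{\max};x)<M(\kp_0;x)$ on a nonempty open set of positive continuous paths.

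The law of $Y$ has full support in $C(\Do)$. Indeed, a signed measure that annihilates $Y-\EE Y$ has zero Fourier transform, and is therefore zero. So $X$ lies in that open set with positive probability. On this event, uniform convergence keeps the minimizers away from $\kp_0$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:concl}

For a regular latent process, the warp and the kernel cannot be traded against each other, apart from an affine change over the observed range. In the correctly specified models of Theorem~\ref{thm:general}, the joint likelihood recovers the warp at nearly the parametric rate, even when other parameters cannot be estimated consistently. Our estimation results concern global maximizers and large samples. They do not address local optima of numerical searches. Two further questions remain open.

\paragraph{Unknown or misspecified kernels} Theorem~\ref{thm:main} compares two given models. It does not supply one estimator that works for all regular kernels at once, and Theorems~\ref{thm:general} and~\ref{thm:grid} assume that the kernel family contains the truth. Is there an estimator of the warp that is consistent for every regular stationary kernel?

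\paragraph{Limit distributions} We obtain rates but no limit law. For Mat\'ern kernels, the analogy with diffusions suggests a mixed normal limit at the rate $\sqrt n$. Proving this would give confidence intervals for $\kp$ from a single realization.

\appendices

\section{Proof of the Lemma on the Range of a Path}
\label{app:range}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:range}]
Denote the process by $Y$. Fix $\bfs_0$, and put $\xi=Y(\bfs_0)$ and $h(\bfs)=\mathrm{Cov}(Y(\bfs),\xi)/\mathrm{Var}\,\xi$. Then $Y=R+\xi h$, with $R$ independent of $\xi$. The function $h$ is positive on an open neighborhood $V$ of $\bfs_0$. Finitely many such neighborhoods cover $\Do$, so it suffices to treat $y(V)$.

Let $A$ be the set of paths on which the density of $\la$ with respect to the law of $Y$ is positive. For a path $r$, put $A_r=\{a\in\R:r+ah\in A\}$. By Fubini's theorem, for almost every value $r$ of $R$,
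\beq
\label{eq:null}
\int_{A_r}\mathbf 1_F\bigl(r(\bfs)+ah(\bfs)\bigr)\,\dd a=0
\eeq
for all $\bfs$ in a countable dense subset of $V$. Translations and positive dilations act continuously on $L^1_{\mathrm{loc}}(\R)$. Hence~\eqref{eq:null} holds for every $\bfs\in V$.

Let $a_0$ be a Lebesgue density point of $A_r$. If $r(\bfs)+a_0h(\bfs)$ were a density point of $F$, the integral in~\eqref{eq:null} would be positive. Thus $(r+a_0h)(V)$ contains no density point of $F$, and so meets $F$ in a null set. Almost every $a_0\in A_r$ is a density point of $A_r$, which completes the proof.
\end{IEEEproof}

\section{Proof of Rigidity for Multivariate Warps}
\label{app:vector}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:vector}]
Absorb $\boldsymbol\Sigma_i^{1/2}$ into $G_i$, so that $Y_i$ has independent components with a common kernel. Put $\Psi=G_2^{-1}\circ G_1$. Suppose that the overlap is nonzero, and let $\la$ be its image in the coordinates of $Y_1$.

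Fix $\bfs_0$. Choose sets $U_n$ of $n$ points within distance $1/n$ of $\bfs_0$, on which the scalar covariance matrix $\bfK_1$ is nonsingular. The matrix $\bfK_2$ is then nonsingular too, since the preimage of a hyperplane under a diffeomorphism is null. Put $D_n=\frac12\ln(\det\bfK_2/\det\bfK_1)$.

Let $y_0$ belong to the support of the law of $y(\bfs_0)$ under $\la$. For $1\le a\le q$, put $\ell_a=\ln|\nabla\Psi_a(y_0)|$ and let $e_a$ be the unit vector along $\nabla\Psi_a(y_0)$. Write $\Psi'$ for the Jacobian matrix and $\ell=\ln|\det\Psi'(y_0)|$. Given $\eps>0$, choose an open ball $O$ around $y_0$ on which
\[
e_a\cdot\nabla\Psi_a\ge\E^{\ell_a-\eps}\quad(1\le a\le q),\qquad|\det\Psi'|\le\E^{\ell+\eps}.
\]
Let $\la_n$ be the restriction of $\la$ to $\{y(U_n)\subset O\}$. By continuity of the paths, its mass is bounded away from zero for large $n$.

We apply Lemma~\ref{lem:jacobian} to $\la_n$ with $t=\sqrt n$. Take $\xi=(e_a\cdot Y_1(\bfs))_{\bfs\in U_n}$, and let $W$ collect the components orthogonal to $e_a$. These are independent of $\xi$. Let $\zeta$ be the $a$th component of $Y_2$ on $U_n$. For fixed $W$, the map induced by $\Psi_a$ is coordinatewise increasing on the product of intervals cut out by $O$. Its Jacobian is at least $\E^{n(\ell_a-\eps)}$. The exceptional set in the lemma has mass tending to zero, so
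\[
n(\ell_a-\eps)\le D_n+o(n).
\]
Applying the lemma to $\Psi^{-1}$, acting on all $qn$ coordinates, gives $qD_n\le n(\ell+\eps)+o(n)$. Let $\eps\to0$ and use Hadamard's inequality:
\[
\max_a\ell_a\le\liminf\frac{D_n}{n}\le\limsup\frac{D_n}{n}\le\frac{\ell}{q}\le\frac1q\sum_a\ell_a.
\]
Equality holds throughout. Hence the rows of $\Psi'(y_0)$ are orthogonal and have the common length $c_*=\exp(\lim D_n/n)$, which does not depend on $y_0$.

The admissible points $y_0$ form a set of positive Lebesgue measure. By analyticity, $\Psi'/c_*$ is orthogonal everywhere. Differentiating $\partial_i\Psi\cdot\partial_j\Psi=c_*^2\delta_{ij}$ shows that $\partial_k\partial_i\Psi\cdot\partial_j\Psi$ is antisymmetric in $(i,j)$. It is also symmetric in $(k,i)$, so it vanishes. Thus $\Psi$ is affine.
\end{IEEEproof}

\section{Proofs of the Convergence Rates}
\label{app:mle}

\subsection{Two Preliminary Estimates}

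\paragraph{A large likelihood forces volume balance} Fix $(\theta,\eta)$ and $U\subset S_n$. Let $\bfK_{\eta,U}$ be the principal submatrix indexed by $U$, and put
\[
\Delta_U=\sum_{\bfs\in U}\vphi_\theta(X(\bfs))-\frac12\ln\frac{\det\bfK_{\eta,U}}{\det\bfK_{\eta_0,U}}.
\]
For $\ell>0$, restrict the true law of the sample to $\{\Lambda_n\ge-\ell\}$ and multiply it by $\E^{-\ell}$. The resulting measure is dominated by both the true law and the candidate law. Lemma~\ref{lem:balance}, applied to its marginal on $U$ with $t=2\ell$, gives
\beq
\label{eq:key}
P\bigl(\Lambda_n(\theta,\eta)\ge-\ell,\ |\Delta_U|>3\sqrt{n\ell}+4\ell\bigr)\le6\E^{-\ell}.
\eeq

\paragraph{Reduction to a finite net} For each path, $X(\Do)$ is compact in $I$, so $|\bfv|\le CB_n$ in~\eqref{eq:lik}. Suppose the parameters change by $\rho$. By (A1) and (A3), the vector $\bfv$ and the last sum in~\eqref{eq:lik} change by at most $CB_n\rho$. The matrix $\bfK_\eta^{-1}$ and the number $\ln\det\bfK_\eta$ change by at most $B_n^3\rho$. Thus $L_n$ changes by at most $CB_n^5\rho$.

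Choose a deterministic $B_n^{-6}$-net in $\Theta\times E$ with at most $CB_n^{6p}$ points. Almost surely, for large $n$, replacing any parameter by its nearest net point changes $\Lambda_n$ by at most one. If $|\theta-\theta_0|\ge n^{-1/2}$, it also changes $|\theta-\theta_0|$ by a factor between $1/2$ and $2$.

\subsection{General Designs}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:general}]
\emph{Localization.} The range of $X$ almost surely contains the closure of an open interval $J$ with rational endpoints. Take $J_1,\dots,J_L$ from (A2). By continuity there are open balls $V_l$, with rational centers and radii, such that $X(V_l)\subset J_l$. Thus countably many events of the form
\[
\Omega_0=\{X(V_l)\subset J_l,\ 1\le l\le L\}
\]
cover almost all paths. Fix one of them, and fix an integer $M$ with $\eps M/2\ge6bp+2$.

For each $V=V_l$, choose $\bfs_1,\dots,\bfs_M\in V$ such that $\xi=(Y(\bfs_k))_{k\le M}$ is nondegenerate. Gaussian regression gives $Y=R+\sum_k\xi_kh_k$, where $R$ is independent of $\xi$, the $h_k$ are continuous, and $h_k(\bfs_j)=\delta_{jk}$. Choose open neighborhoods $W_j\subset V$ of $\bfs_j$ such that
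\beq
\label{eq:cardinal}
\sum_k|h_k(\bfs)-\delta_{jk}|\le1/2,\qquad\bfs\in W_j.
\eeq
By~\eqref{eq:fill}, the sets $U_j=S_n\cap W_j$ have at least $cn$ points for large $n$.

\emph{Window averages rarely take prescribed values.} Fix $\theta$ with $\delta=|\theta-\theta_0|>0$, and take the index $l$ supplied by (A2). The function $\tilde\vphi=\vphi_\theta\circ g_{\theta_0}$ is monotone on $f_{\theta_0}(J_l)$, with slope of modulus at least $c\delta$. Let $F_j$ be the average of $\tilde\vphi(Y(\bfs))$ over $U_j$. We claim that, for all deterministic $d_1,\dots,d_M$ and all $\alpha>0$,
\beq
\label{eq:anti}
P\bigl(\Omega_0,\ |F_j-d_j|\le\alpha\delta\text{ for all }j\bigr)\le C\alpha^M,
\eeq
where $C$ does not depend on $\theta$, $n$, $\alpha$ or the $d_j$.

Condition on $R$, and let $\xi,\xi'$ be two values for which this event occurs. Choose $j$ to maximize $|\xi_j-\xi_j'|$, and call the maximum $\beta$. By~\eqref{eq:cardinal}, the two paths differ on $W_j$ by at least $\beta/2$, with a constant sign. Both take values in $f_{\theta_0}(J_l)$ there. Their averages $F_j$ therefore differ by at least $c\delta\beta/2$, which forces $\beta\le C\alpha$. The admissible values of $\xi$ thus lie in a cube of side $C\alpha$. Since $\xi$ has a bounded density,~\eqref{eq:anti} follows.

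\emph{Union bound.} Consider a net point with $\delta\ge n^{-1/2+\eps}/2$, and put $\ell=5n^{1-\eps}\delta^2\ge n^\eps$. Since $\delta$ is bounded, $(3\sqrt{n\ell}+4\ell)/|U_j|\le C\delta n^{-\eps/2}$. Moreover, $\Delta_{U_j}/|U_j|=F_j-d_j$ with $d_j$ deterministic. Combining~\eqref{eq:key} and~\eqref{eq:anti}, we obtain
\[
P(\Omega_0,\ \Lambda_n\ge-\ell)\le6M\E^{-n^\eps}+Cn^{-\eps M/2}.
\]
The sum over the net is $O(n^{-2})$. By the Borel--Cantelli lemma, almost surely on $\Omega_0$ all these net points satisfy $\Lambda_n<-\ell$ for large $n$. If~\eqref{eq:general} failed at some parameter, its nearest net point would satisfy $\Lambda_n\ge-4n^{1-\eps}\delta^2-1\ge-\ell$, a contradiction. The bound on $\hat\theta_n$ follows from $\Lambda_n(\hat\theta_n,\hat\eta_n)\ge0$.
\end{IEEEproof}

\subsection{Stationary Kernels}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:grid}]
Let $V,V'$ be open sets. For large $n$ they contain subgrids $U,U'$ that are translates of each other and have at least $cn$ points. By stationarity, the determinant terms in $\Delta_U$ and $\Delta_{U'}$ are equal. Let $A_\gamma$ be the event that all values of $\vphi_\theta(X)$ on one of $V,V'$ exceed all values on the other by at least $\gamma$. On $A_\gamma$ we have $|\Delta_U-\Delta_{U'}|\ge cn\gamma$. For $\gamma$ in a bounded range,~\eqref{eq:key} therefore gives a constant $c_0>0$ such that
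\beq
\label{eq:twowindows}
P(A_\gamma,\ \Lambda_n\ge-\ell)\le12\E^{-\ell}\qquad\text{for }0<\ell\le c_0n\gamma^2.
\eeq

(i) Choose $J$ and the $J_l$ as in the preceding proof. In each $J_l$, choose two open subintervals at a positive distance from each other. Localize to an event $\Omega_0$ on which $X$ maps fixed balls $V_l,V_l'$ into these two subintervals, for every $l$. By (A2), for each $\theta$ there is an $l$ for which $\Omega_0\subset A_\gamma$, with $\gamma$ a fixed multiple of $\delta=|\theta-\theta_0|$.

We may thus apply~\eqref{eq:twowindows} with $\ell=5cn\delta^2$, for a small fixed $c$. Summing over the net points with $\ell\ge(6p+2)\ln B_n$ gives a probability of at most $CB_n^{-2}\le Cn^{-2}$. The Borel--Cantelli lemma and passage to the nearest net point give~\eqref{eq:grid}, as before.

(ii) Fix $\gamma>0$ and localize to $X(\Do)\subset I_0$, where $I_0\subset I$ is a compact interval. The functions $\vphi_f=\ln(f'/f_0')$ are uniformly Lipschitz on $I_0$. We may therefore localize further to an event on which every $\vphi_f(X)$ oscillates by at most $\gamma$ on each cube of a fixed dyadic partition of $\Do$.

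The Lipschitz estimate for $L_n$ holds with the $C^1(I_0)$ distance in place of the distance in $\theta$. A bounded subset of $C^k(I_0)$ has a $\rho$-net in $C^1(I_0)$ with at most $\exp(C\rho^{-1/(k-1)})$ points~\cite{KT}. With $\rho=n^{-6b}$ and $k>6b+1$, the net of $\mathcal F\times E$ has $\E^{o(n)}$ points.

Suppose that a candidate has $\Lambda_n\ge0$ and that $\vphi_f(X)$ oscillates by at least $4\gamma$ on $\Do$. For large $n$, its nearest net point has $\Lambda_n\ge-1$ and satisfies $A_\gamma$ for the interiors of some pair of cubes. By~\eqref{eq:twowindows}, the probability that such a net point exists is at most $\exp(o(n)-c_0n\gamma^2)$. Apply the Borel--Cantelli lemma, and then let $\gamma\to0$ along a sequence.
\end{IEEEproof}

\section{Proof of the Rates for $\kp$-Lognormal Processes}
\label{app:kappa}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:rates}]
The latent process is regular by Proposition~\ref{propo:stationary}, and (A1) and (A2) were checked in Section~\ref{sec:appl}.

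(a) Suppose a kernel has a continuous positive spectral density $S$, and the points are at least $h$ apart. Then~\cite[Ch.~12]{Wendland}
\[
\|\bfK^{-1}\|\le C_dh^d\Big/\inf_{|\omega|\le C_d/h}S(\omega).
\]
For both kernel families, $S_\eta(\omega)\ge c(1+|\omega|)^{-C}$ uniformly over the box. Also $\int|\nabla_\eta S_\eta|\,\dd\omega$ is bounded, so the entries of $\bfK_\eta$ are uniformly Lipschitz in $\eta$. Hence (A3) holds with $B_n=n^b$, and Theorems~\ref{thm:general} and~\ref{thm:grid}(i) apply.

(b) Let the true noise variance be positive, since otherwise (a) applies unchanged. Adding it to the diagonal preserves (A3), and~\eqref{eq:key} is unaffected. The largest modulus of the $n$ latent values is almost surely $O(\sqrt{\ln n})$. Thus $f_\theta$, $\partial_\theta f_\theta$ and $\partial_\theta\ln f_\theta'$ are eventually at most $\sqrt n$ in modulus at the data. The Lipschitz bound $CB_n^5$ for $L_n$ therefore persists.

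It remains to adapt the window averages. Let $\phi_{\mathrm e}$ be the noise density and put $\bar\vphi=\tilde\vphi*\phi_{\mathrm e}$. By~\eqref{eq:kappa}, $\tilde\vphi$ is even and monotone on $(0,\infty)$. It satisfies $|\tilde\vphi(y)|\le\delta y^2/2$, and $|\tilde\vphi'|\ge c\delta$ on $[1,2]$. The identity
\[
\bar\vphi'(y)=\int_0^\infty\tilde\vphi'(w)\,[\phi_{\mathrm e}(w-y)-\phi_{\mathrm e}(w+y)]\,\dd w
\]
shows that $|\bar\vphi'|\ge c\delta$ on each compact interval that excludes zero. Localize to the event that $Y$ maps a fixed ball into such an interval. Then~\eqref{eq:anti} holds for the averages of $\bar\vphi(Y)$.

Given $Y$, the observed average over $U_j$ differs from the average of $\bar\vphi(Y)$ by a mean of at least $cn$ independent centered variables. Their moments of order $2m$ are at most $C_m\delta^{2m}$. By the Marcinkiewicz--Zygmund and Markov inequalities, the difference exceeds $\delta n^{-\eps/2}$ with probability at most $C_mn^{-m(1-\eps)}$. For large $m$ this is summable over the net and over $n$, and the proof of Theorem~\ref{thm:general} applies.

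(c) Suppose $S_\eta\ge c$ on the cube $Q=\omega_0+[0,w]^d$, where $w\le1$. For a vector $\mathbf a$ indexed by $j\in\{0,\dots,N-1\}^d$, put $F(\omega)=\sum_j a_j\E^{i\omega\cdot j/N}$. Then $\mathbf a^\top\bfK_\eta\mathbf a\ge c\int_Q|F|^2$.

Regard $F$ as a polynomial in the variables $\E^{i\omega_l/N}$. Interpolate it at the nodes $\omega_0+\tau+wj/N$, where $\tau\in[0,w/N]^d$. In each variable the nodes are at least $2w/(\pi N^2)$ apart. The tensor Lagrange polynomials are therefore bounded on the unit torus by $(\pi N^2/w)^{dN}$. By Parseval's identity and the Cauchy--Schwarz inequality,
\[
|\mathbf a|^2\le\sup|F|^2\le N^d(\pi N^2/w)^{2dN}\sum_j|F(\omega_0+\tau+wj/N)|^2.
\]
Integrating over $\tau$ gives $\|\bfK_\eta^{-1}\|\le\exp(CN\ln N)$. Thus (A3) holds with $\ln B_n=O(n^{1/d}\ln n)$, and Theorem~\ref{thm:grid}(i) gives the result.
\end{IEEEproof}

\end{document}
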